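# Global Visual Servoing of a Known Planar Marker Without Camera Calibration or Camera Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study whether image feedback can bring a robot to a taught pose when nothing is known about the pinhole camera that watches it. The end-effector carries four coplanar points of known layout, and we assume that the body velocity of this marker can be commanded. We construct one memoryless feedback such that, for every fixed pinhole camera and every pair of visible initial and desired poses, the marker stays visible and its full pose converges exponentially. The feedback uses no camera parameter, no bound on or estimate of such a parameter, and no image-space velocity. It succeeds although the current and desired images do not in general determine the pose error. With three points, no locally Lipschitz image feedback is even locally stabilizing for all cameras. We also prove two tracking results in which visibility is assumed. The first gives a tracking bound that tolerates arbitrarily fast camera changes, provided that the camera stays at a bounded distance from the target and away from its plane. The second treats uncertain link lengths and dynamics with a fixed camera, provided that the estimated manipulator Jacobian stays uniformly nonsingular.

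## I. Introduction

Image-based visual servoing is valued because its final accuracy does not depend on the calibration of the camera [1], [2]. Its convergence, however, does depend on the camera. The controller has to know how a motion of the robot moves the image, and even with this knowledge it may meet singularities and local minima or drive the features out of view [3].

Adaptive control is the standard response to an unknown camera. The schemes in [4], [5] exploit the linear parametrization of the depth and of the depth-independent interaction matrix. The scheme in [6] achieves tracking without image-space velocity measurement while handling the depth, kinematic, and dynamic uncertainties separately, and [7] removes the inversion of the estimated depth.

The tracking results in [6], [7] leave three difficulties open.

1. The estimated image Jacobian must keep full rank, and the parameter projection suggested for this purpose requires prior knowledge of the camera.
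2. The features are assumed to remain visible.
3. The full pose is not covered. Assumption 1 of [6] allows at most three points and requires their interaction matrix to have full row rank at all image arguments. For three points this cannot hold: when the three arguments coincide, the translation along their common ray lies in the kernel.

Other approaches remove some of these difficulties. Navigation functions give essentially global convergence with guaranteed visibility when the camera is calibrated [8], [9]. The laws in [10], [11] converge over large domains under conditions on the calibration errors. The law in [12] is invariant to the intrinsic parameters, and the homography-based law in [13] is proved to be locally stable. Calibration-free paths are planned in [14], and a homography Jacobian is estimated online in [15]. Several of these schemes need no model of the observed object, whereas we do. Finally, six known points in general position in space allow the camera to be computed from each image, but no number of coplanar points does [16].

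In this paper, we show that positioning a known planar marker requires neither calibration nor adaptation. Our starting point is a closed formula that gives the time-varying depths, up to one constant factor, from two uncalibrated images. Based on it, we design a memoryless velocity feedback that converges from every visible pose and preserves visibility, for every fixed pinhole camera (Theorem 1). To our knowledge, this is the first feedback with these properties. Four points are the fewest for which this is possible with a feedback that is locally Lipschitz near the desired image (Proposition 1).

With visibility assumed, the same formula yields two tracking controllers. One allows the camera to move and zoom arbitrarily fast within a bounded range (Theorem 2). The other works at the torque level without image-space velocity and adapts only three camera parameters, under a rank condition that involves the manipulator alone (Theorem 3).

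## II. Kinematics and Dynamics

Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$. We write $P=[e_1,e_2]$, $S(a)b=a\times b$, and $\bar x=[x^T,1]^T$ for $x\in\mathbb R^2$. The rotation of $x$ by $\pi/2$ is denoted by $x^\perp$.

The marker frame has pose $(R,r)\in SO(3)\times\mathbb R^3$, normal $n=Re_3$, and body velocity $(v,\omega)$, so that
$$\dot r=Rv,\qquad \dot R=RS(\omega).\tag{1}$$
The feature points are $r+RPc_i$ with $c_i\in\mathbb R^2$, $i=1,\dots,4$.

A pinhole camera is a pair $(D,o)$, where $o\in\mathbb R^3$ is its center and $D$ is any invertible $3\times3$ matrix. The image $x_i$ and the depth $z_i$ of the $i$-th point satisfy
$$z_i\bar x_i=DB\bar c_i,\qquad B=[RP,\ r-o].\tag{2}$$
The number $h=\det B=n^T(r-o)$ is the signed distance from the camera to the marker plane.

The image window is a bounded open convex polygon $W=\{x: w_j^T\bar x>0\ \forall j\}$. Since $W$ is bounded, the inequalities $w_j^T(DB\bar c_i)>0$ for all $j$ are equivalent to $z_i>0$ and $x_i\in W$. A pose is called *visible* if they hold for all $i$ and $h>0$. The last condition says that the camera sees the front of the marker.

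*Assumption 1:* The window $W$ and the points $c_i$ are known. No three of the $c_i$ are collinear, and the origin is chosen in their convex hull. The desired pose $(R_d,r_d)$ is visible, and its image points $x_{di}$ are given.

Quantities at the desired pose carry the subscript $d$. Define
$$X=[A,\ y]=B_d^{-1}B,\qquad A=[a_1,a_2]=B_d^{-1}RP.\tag{3}$$
Let $\alpha\in[0,\pi]$ be the angle between $n$ and $n_d$. If $\alpha<\pi$, let $T$ be the rotation of least angle that takes $n_d$ to $n$, and define the spin angle $\psi\in(-\pi,\pi]$ by $R=TR_d\exp(\psi S(e_3))$.

Four point correspondences determine a homography [16]. We can therefore compute a matrix $H$ such that each $H\bar c_i$ is a positive multiple of $\bar x_i$. By (2), $H$ is a positive multiple of $DB$. We compute $H_d$ in the same way and put $G=H_d^{-1}H$.

*Property 1:* At a visible pose, let $\xi\in\mathbb R^2$ be any unit vector with $e_3^TGP\xi=0$. Then
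$$X=\frac{G}{|GP\xi|}.\tag{4}$$
If $\alpha<\pi$, then $\psi$ is the angle from $\xi$ to $\xi'=P^TA\xi$.

*Proof:* We have $G=\lambda X$ for some $\lambda>0$, so the choice of $\xi$ gives $A\xi=P\xi'$. Premultiplying by $B_d$ yields $RP\xi=R_dP\xi'$. Hence $|\xi'|=1$ and $|GP\xi|=\lambda$. The vector $RP\xi$ is orthogonal to both $n$ and $n_d$, so $T$ fixes it. Therefore $R_dP\xi'=T^{-1}RP\xi=R_d\exp(\psi S(e_3))P\xi$. ∎

Thus $X$ and $\psi$ are measured quantities. So are the depths, up to one common constant, since $z_i$ is proportional to $e_3^TH_dX\bar c_i$.

We next record the kinematics of these quantities. Put $m=R^Tn_d$, $\ell=a_1\times a_2$, and $a_3=B_d^{-1}n$. The vector $\ell$ is measured, while $a_3$ is unknown. From (3) and $e_3^TB_d^{-1}=n_d^T/h_d$, we obtain
$$e_3^TA=\frac{[m_1,m_2]}{h_d},\qquad \ell=\frac{B_d^Tn}{h_d},\qquad \ell^Ty=\frac h{h_d},\qquad \ell^Ta_3=\frac1{h_d}.\tag{5}$$
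With $\rho=R_d^T(r-r_d)$ and $p=R_d^T(r_d-o)$, so that $p_3=h_d$, we also have
$$y-e_3=\Pi^{-1}\rho,\qquad \Pi=[e_1,e_2,p].\tag{6}$$
For a fixed camera and a fixed desired pose,
$$\dot y=Av_\parallel+a_3v_3,\qquad v_\parallel=P^Tv.\tag{7}$$
The unit quaternion $(\epsilon_0,\epsilon)$ of $R_d^TR$ satisfies $\epsilon_0+\mathrm i\epsilon_3=\pm\cos(\alpha/2)e^{\mathrm i\psi/2}$. Differentiating this relation and $\cos\alpha=n_d^Tn$ gives
$$\frac{d}{dt}\cos\alpha=m_1\omega_2-m_2\omega_1,\qquad \dot\psi=\frac{(e_3+m)^T\omega}{1+\cos\alpha}.\tag{8}$$
If $R_d$ has body angular velocity $\omega_d$, then (8) holds with $\omega$ replaced by $\omega-R^TR_d\omega_d$.

*Remark 1:* The direction $\xi$ is sensitive to noise when the two planes are nearly parallel, but the scale in (4) is not. Let $\tilde\xi$ and $\tilde\lambda=|\tilde GP\tilde\xi|$ be computed from a perturbed matrix $\tilde G$. Then $\tilde\lambda=|B_d\tilde GP\tilde\xi|$ and $\lambda=|B_dGP\tilde\xi|$, so $|\tilde\lambda-\lambda|\le\|B_d\|\,\|\tilde G-G\|$.

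*Remark 2:* If the planes are not parallel, the two images are compatible with every tilt $\alpha\in(0,\pi)$. To see this, write $A\xi^\perp=Pu+\delta e_3$, where $\delta\ne0$, and take $R_d=I$, $r_d=0$. For any unit vector $w\perp P\xi'$ with $w_3/\delta>0$, put $p=(w-Pu)/\delta$ and $B_d=[P,p]$. Then $B_dA$ has orthonormal columns, so $B_dX$ defines a pose. The camera $(H_dB_d^{-1},-p)$ reproduces both images, and $\alpha$ sweeps $(0,\pi)$ as $w$ varies.

For example, $X=[e_1,(0,\sqrt3/2,1/10)^T,e_3]$ corresponds to a tilt of $30^\circ$ if $p=(0,0,5)^T$ and of $150^\circ$ if $p=(0,-10\sqrt3,5)^T$. This ambiguity is Poncelet's classical theorem on perspective planes, which is used for plane-based calibration in [17]. Property 1 extracts the information that the ambiguity leaves intact.

In Sections III and IV-A, the control input is $(v,\omega)$, as in [1]. This presumes known robot kinematics and disregards joint limits and manipulator singularities. In Section IV-B, the input is the torque $\tau$ in
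$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau,\tag{9}$$
which has the following standard property [18].

*Property 2:* The matrix $M$ is uniformly positive definite, $\dot M-2C$ is skew-symmetric, and $M\dot u+Cu+g=Y_d(q,\dot q,u,\dot u)a_d$ for a known regressor $Y_d$ and a constant vector $a_d$.

## III. Global Visual Servoing With an Unknown Camera

In this section, the camera and the desired pose are fixed. We first design a rotation that passes only through orientations at which the marker can be seen. We then design a translation that makes room for this rotation without using the unknown vector $a_3$.

Let $f_j=H_d^Tw_j$ and $\mathcal K=\{u: f_j^Tu>0\ \forall j\}$. This known convex cone is the viewing cone in the coordinates (3). A pose is visible if and only if all the margins
$$\sigma_{ij}=\frac{f_j^T(Ac_i+y)}{f_j^T\bar c_i},\qquad \sigma_0=\ell^Ty$$
are positive. They all equal one at the desired pose. Since each $\bar c_i$ lies in $\mathcal K$, Assumption 1 gives $e_3\in\mathcal K$.

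Call an orientation *admissible* if some position makes the pose visible. Then
$$R\text{ is admissible}\iff \ell^Tu>0\text{ for some }u\in\mathcal K.\tag{10}$$
For necessity take $u=y$, which is a convex combination of the points $Ac_i+y$. For sufficiency let $y$ be a large multiple of $u$.

Let $k_0=H_d^Te_3/|H_d^Te_3|$. Depths are positive on the viewing cone, so $k_0^Tu>0$ on $\mathcal K$, and in particular $\kappa=k_0^Te_3\in(0,1]$. Put $\hat\ell=\ell/|\ell|$ and $\eta=e_3^T\hat\ell$, and let $\operatorname{sat}$ denote saturation to $[0,1]$. We define
$$k=k_0+\operatorname{sat}(3\eta/\kappa)(e_3-k_0),\qquad
\Omega=\begin{bmatrix}-k^Ta_2\\ k^Ta_1\\ -\operatorname{sat}(3\eta/\kappa-1)\,\psi\end{bmatrix}.\tag{11}$$
If $\alpha=\pi$, then $\eta=-1$ and the last entry is zero, so $\psi$ is not needed.

The vector $\Omega$ is bounded and depends on the pose only through $R$. It is locally Lipschitz except at $\psi=\pi$. Solutions are understood in the sense of Carathéodory. Wherever the last entry of $\Omega$ is active, we have $k=e_3$, and (5) and (8) give $\dot\psi=\omega_3$. The motion is therefore directed away from the discontinuity, and solutions exist locally and are unique up to the sense of an exact half-turn.

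*Lemma 1:* Every solution of $\dot R=RS(\Omega)$ with admissible initial value remains admissible, converges to $R_d$, and satisfies $\int_0^\infty|\Omega|\,dt<\infty$.

*Proof:* Since $\dot n=\Omega_2Re_1-\Omega_1Re_2=(I-nn^T)B_d^{-T}k$, equation (5) gives
$$\dot{\hat\ell}=\frac{k-(k^T\hat\ell)\hat\ell}{|B_d^Tn|}.\tag{12}$$
The denominator lies between two positive constants. Choose $u\in\mathcal K$ with $\hat\ell(0)^Tu>0$.

While $\eta\le0$, we have $k=k_0$, and $\hat\ell$ moves along the shorter great-circle arc toward $k_0$. Both ends of this arc have positive inner product with $u$, so the orientation remains admissible. This phase has finite duration because $k_0^Te_3>0$.

For $0\le\eta\le2\kappa/3$, the bounds $e_3^Tk\ge\kappa$ and $|k|\le1$ show that the third component of the numerator of (12) is at least $\kappa/3$. For $\eta\ge\kappa/3$, it equals $1-\eta^2\ge0$. Hence $\eta\ge2\kappa/3$ from some finite time on. Every orientation with $\eta>0$ is admissible, by (10) with $u=e_3$.

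From that time on, $\Omega=[-m_2/h_d,\ m_1/h_d,\ -\psi]^T$ and $\alpha<\pi$. By (8),
$$\dot\alpha=-\frac{\sin\alpha}{h_d},\qquad \dot\psi=-\psi.$$
Thus $\alpha$, $\psi$, and $\Omega$ tend to zero exponentially. ∎

Next, let $b(\sigma)=\max\{0,\sigma^{-1}-2\}^3$ for $\sigma>0$. This function is convex and of class $C^2$, and it vanishes for $\sigma\ge1/2$. On the visible poses, define
$$\Phi(A,y)=\tfrac12|y-e_3|^2+b(\sigma_0)+\sum_{i,j}b(\sigma_{ij}),\qquad \phi=\nabla_y\Phi.$$
For a fixed admissible orientation, the margins are affine in $y$. Hence $\Phi$ is strongly convex in $y$ on an open convex set and tends to infinity at its boundary. It has a unique minimizer $y^*(A)$, which is of class $C^1$ by the implicit function theorem. With $\Phi^*=\Phi(A,y^*)$, strong convexity gives
$$|y-y^*|^2\le\phi^T(y-y^*),\qquad \Phi-\Phi^*\le\tfrac12|\phi|^2.\tag{13}$$

With $\zeta=\ell^T(y-y^*)$, we propose the control law
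$$v_\parallel=-A^T\phi,\qquad v_3=-\frac{\zeta}{1+|\phi|^2},\qquad \omega=\beta\Omega,\qquad \beta=\max\{0,1-|\phi|^2\}.\tag{14}$$
The first term slides the marker in its own plane. The second moves that plane toward $y^*$, and it slows down when the margins become small. The third allows rotation only near $y^*$. By Property 1, the law (14) is a function of $x_i$, $x_{di}$, $c_i$, and $W$ alone.

We can now state the main result.

*Theorem 1:* Consider the system (1), (2) under Assumption 1 and the control (14). For every fixed camera $(D,o)$ and every visible initial pose, each solution exists for all $t\ge0$, remains in a compact set of visible poses, and converges to $(R_d,r_d)$. The desired pose is exponentially stable. In particular, the convergence is exponential, with constants that depend on the camera and the poses.

*Proof:* Consider a solution on its maximal interval of existence in the open set of visible poses. The symbols $\mu_i$ denote positive constants that may depend on this solution.

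1) *The orientation.* Since $\omega=\beta\Omega$ with $\beta\ge0$, the orientation follows a solution of Lemma 1 evaluated at the time $\int_0^t\beta$. It therefore stays in a compact set $\mathcal R$ of admissible orientations, and $\omega$ is bounded and integrable. Consequently $\Phi^*$ is bounded. Moreover, every set $\{R\in\mathcal R,\ \Phi\le\text{const}\}$ is a compact set of visible poses.

2) *The marker plane.* Define
$$\Phi^\circ=\min_{\chi\in\mathbb R^2}\Phi(A,y+A\chi),$$
where the minimum is taken over visible positions. By the implicit function theorem, $\Phi^\circ$ is continuous along the solution. For fixed $A$, it is a convex function of $\zeta$ alone, with minimum $\Phi^*$ at $\zeta=0$.

Suppose that $\Phi^\circ-\Phi^*>1/2$ on a time interval. Since $\Phi\ge\Phi^\circ$, (13) gives $|\phi|>1$ there. Hence $\beta=0$ and $A$ is constant. By (5) and (7),
$$\dot\zeta=\frac{v_3}{h_d}=-\frac{\zeta}{h_d(1+|\phi|^2)}.$$
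Thus $\zeta$ moves monotonically toward zero, and $\Phi^\circ-\Phi^*$ does not increase on this interval. It follows that $\Phi^\circ-\Phi^*$ never exceeds the larger of $1/2$ and its initial value. So $\Phi^\circ$ is bounded.

3) *Visibility.* Whenever $\omega\ne0$, we have $|\phi|<1$ and hence $\Phi\le\Phi^*+1/2$. By step 1, $\partial\Phi/\partial A$ is bounded at all such times. Therefore (7) and (14) give
$$\dot\Phi\le-|v_\parallel|^2+\phi^Ta_3v_3+\mu_1|\omega|.\tag{15}$$
By (13), $|\zeta|\le|\ell||\phi|$. Hence $|\phi^Ta_3v_3|\le|a_3||\ell|$, which is bounded.

Since $|A\chi|\ge|\chi|/\|B_d\|$, the function $\chi\mapsto\Phi(A,y+A\chi)$ is strongly convex with modulus $\|B_d\|^{-2}$. Its gradient at $\chi=0$ is $-v_\parallel$, so
$$|v_\parallel|^2\ge2\|B_d\|^{-2}(\Phi-\Phi^\circ).$$
Together with step 2, these estimates turn (15) into $\dot\Phi\le-2\|B_d\|^{-2}\Phi+\mu_2$. Thus $\Phi$ is bounded. By step 1, the solution stays in a compact set of visible poses. It therefore exists for all $t\ge0$, and $\phi$ and $v$ are bounded.

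4) *Convergence.* On this compact set, $\dot\ell$ and $\dot y^*$ are bounded by multiples of $|\omega|$. Hence, almost everywhere,
$$\frac{d}{dt}|\zeta|\le-\mu_3|\zeta|+\mu_4|\omega|.$$
Since $\omega\in\mathcal L_1$, we obtain $\zeta\to0$ and $\zeta,v_3\in\mathcal L_1$. Integrating (15) gives $v_\parallel\in\mathcal L_2$. The function $v_\parallel$ is Lipschitz in time, so $v_\parallel\to0$.

By (5), we can write $y-y^*=A\chi+h_d\zeta a_3$ with $\chi$ bounded. Then (13) yields
$$|y-y^*|^2\le-v_\parallel^T\chi+h_d\zeta\,\phi^Ta_3\to0.$$
Since $\phi$ vanishes at $y^*$ and is uniformly continuous on compact sets of visible poses, $\phi\to0$ and $\beta\to1$. Hence $\int_0^\infty\beta=\infty$, and Lemma 1 gives $R\to R_d$. At $R_d$ we have $y^*=e_3$. Therefore $y\to e_3$, and $r\to r_d$ by (6).

5) *Exponential stability.* Near the desired pose, the barrier terms vanish, both saturations equal one, $y^*=e_3$, and $\phi=\Pi^{-1}\rho$. The closed loop is smooth there. Writing $R=R_d\exp S(\vartheta)$, its linearization is
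$$\dot\rho=-\Pi^{-1}\rho,\qquad \dot\vartheta=-\operatorname{diag}(1/h_d,\,1/h_d,\,1)\,\vartheta.$$
The matrix $\Pi$ is triangular with diagonal $(1,1,h_d)$. The eigenvalues are thus $-1$ and $-1/h_d$, each with multiplicity three. ∎

*Remark 3:* Barrier functions for visibility are used in [8] with a calibrated camera. Here the gradient of $\Phi$ with respect to the pose is unavailable because it involves $a_3$, and $\Phi$ need not decrease. Step 2 replaces the descent property. It uses only the sign of $\ell^Ta_3$, which is the same for all cameras.

*Remark 4:* No feedback that is locally Lipschitz at all visible poses can achieve Theorem 1, even with a calibrated camera. Such a feedback would make the set of visible poses contractible [19]. This set is not contractible, since a distant marker can make a full turn about its normal while staying visible, and $x_2-x_1$ then winds once around the origin.

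We next show that the number of points cannot be reduced. With collinear points, the rotation about their line is unobserved, so it remains to consider a triangle.

*Proposition 1:* Let the marker and its desired image each consist of three noncollinear points. There are two cameras for which the desired pose is visible, has this image, and has a nonsingular interaction matrix, such that no locally Lipschitz feedback $(v,\omega)=u(x)$ makes it asymptotically stable for both.

*Proof:* Take $R_d=I$ and $r_d=0$, and define $H_d$ by $H_d\bar c_i=\bar x_{di}$. For every $p$ with $p_3>0$, the camera $(H_d\Pi^{-1},-p)$ produces the desired image with unit depths. Change the image coordinates by the affine map $H_d^{-1}$, which does not depend on $p$. The $i$-th image velocity at the desired pose is then
$$v_\parallel+\omega_3c_i^\perp-\frac{\theta_i}{p_3}d_i,\qquad d_i=c_i+P^Tp,$$
where $\theta_i$ is the normal velocity of the $i$-th point. The numbers $\theta_1,\theta_2,\theta_3$ are linear coordinates for $(v_3,\omega_1,\omega_2)$ that do not depend on $p$.

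If no $d_i$ vanishes, taking components along $d_i$ and $d_i^\perp$ makes the $6\times6$ interaction matrix $L$ block triangular. Up to a nonzero factor whose sign does not depend on $p$, we find that $\det L$ equals
$$\det\big[(d_i^\perp)^T,\ d_i^Tc_i\big]_{i=1}^3=\det\big[d_i^T,\ |d_i|^2\big]_{i=1}^3.$$
This is the classical in-circle determinant. It has opposite signs when $-P^Tp$ lies inside and outside the circle through the $c_i$, which is the base of the singular cylinder of [20]. Choose one camera of each kind.

An asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^6$ has index $(-1)^6=1$ [21]. The pose-to-image map is a local diffeomorphism, so the index of the closed loop is $\operatorname{sign}(\det L)$ times the index of $u$ at $x_d$. It cannot equal one for both cameras. ∎

## IV. Visual Tracking Without Image-Space Velocity Measurement

In this section, we apply Property 1 to two tracking problems. In contrast with Theorem 1, visibility is now a hypothesis.

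### A. Arbitrarily Time-Varying Camera

Let the desired pose be attached to a moving target with $|\dot r_d|\le\nu$ and $|\omega_d|\le\nu$. The target carries a known four-point pattern in the desired marker plane, for example beside a docking position. Each image then supplies both $H$ and $H_d$.

The camera $(D(t),o(t))$ may be any measurable function of time such that the marker and the pattern are visible and
$$h_d(t)\ge h_m>0,\qquad |r_d(t)-o(t)|\le h_M.\tag{16}$$
With a gain $\gamma>0$, we use the control
$$v=-\gamma(y-e_3),\qquad \omega=\gamma\,[-X_{32},\ X_{31},\ -\psi]^T.\tag{17}$$
Its form resembles the law in [13], with (4) in place of the calibrated homography. Define the error $e=|r-r_d|+\alpha+|\psi|$.

*Theorem 2:* Suppose that visibility and (16) hold and that $\alpha(0)<\pi$. There are positive constants $\gamma_0,\mu,\mu'$, depending only on $h_m$, $h_M$, and $\alpha(0)$, such that for $\gamma>\gamma_0\nu$ every solution of (1), (17) satisfies
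$$e(t)\le\mu'\big(e(0)\exp(-\mu\gamma t)+\nu/\gamma\big).$$
In particular, for a stationary target, the pose converges exponentially for every $\gamma>0$.

*Proof:* Property 1 and equations (5), (6) hold at each instant. By (8), $\dot\alpha\le-\gamma\sin\alpha/h_M+\nu$ almost everywhere. Let $\alpha_0=\max\{\alpha(0),\pi/2\}$ and take $\gamma_0\ge h_M/\sin\alpha_0$. Then $\alpha\le\alpha_0$ for all time, and so $\sin\alpha\ge\alpha\sin\alpha_0/\alpha_0$.

Since $|e_3+m|=2\cos(\alpha/2)$, (8) also gives $\frac d{dt}|\psi|\le-\gamma|\psi|+\nu/\cos(\alpha_0/2)$. Hence
$$\alpha+|\psi|\le(\alpha(0)+|\psi(0)|)\exp(-\mu_1\gamma t)+\mu_2\nu/\gamma.\tag{18}$$
Here and below, the constants $\mu_i>0$ depend only on $h_m$, $h_M$, and $\alpha_0$.

The position error satisfies
$$\dot\rho=-\gamma\Pi^{-1}\rho-\gamma(R_d^TR-I)\Pi^{-1}\rho-\omega_d\times\rho-R_d^T\dot r_d.$$
Consider the norm $V=|P^T\rho|+2h_M|\rho_3|$, which does not involve the current camera. We have $P^T\Pi^{-1}\rho=P^T\rho-P^Tp\,\rho_3/h_d$ and $e_3^T\Pi^{-1}\rho=\rho_3/h_d$. Since $h_d\le|p|\le h_M$, the first term of $\dot\rho$ contributes at most $-\gamma(|P^T\rho|+|\rho_3|)$ to $\dot V$. Using (16) and $\|R_d^TR-I\|\le\alpha+|\psi|$, we obtain
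$$\dot V\le\big[-2\mu_3\gamma+\mu_4\gamma(\alpha+|\psi|)+\mu_4\nu\big]V+\mu_4\nu.$$
Increase $\gamma_0$ so that $\gamma_0\ge\mu_4(\mu_2+1)/\mu_3$. By (18), the bracket is then at most $-\mu_3\gamma$ plus a nonnegative function whose integral is at most $2\pi\mu_4/\mu_1$. Gronwall's inequality and (18) complete the proof. ∎

### B. Uncertain Kinematics and Dynamics

We now consider the uncertainties treated in [6]. The camera is fixed and the manipulator has at least six joints, all revolute. The orientation $R(q)$ is known, and $r=Y_k(q)a_k$, where $a_k$ contains the unknown link lengths and offsets. The dynamic parameter $a_d$ is also unknown. Let $J(q,a_k)$ be the manipulator Jacobian that maps $\dot q$ to $(\dot r,\omega)$.

The prescribed image trajectory is that of a visible pose trajectory with uniformly positive depths. We assume that $r_d$, $R_d$, and their first two derivatives are bounded.

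We choose the initial marker frame as the base frame, which amounts to replacing $Y_k(q)$ by $R(0)^T[Y_k(q)-Y_k(q(0))]$ and $R$ by $R(0)^TR$. We use the initial image as the reference in Property 1. Thus $\Pi=[e_1,e_2,p]$ is now constant, with $p=-o$ and $p_3>0$. Applying (4) to the current and desired images and subtracting $e_3e_3^T$ gives known matrices $N$ and $N_d$ with
$$\Pi N=[RP,\ Y_ka_k],\qquad \Pi N_d=[R_dP,\ r_d].\tag{19}$$
The camera parameter $p$ and the kinematic parameter $a_k$ enter (19) additively.

Let hats denote estimates, and write $\Delta p=\hat p-p$ and similarly for $a_k$ and $a_d$. Define the prediction error
$$\mathcal E=\hat\Pi N-[RP,\ Y_k\hat a_k]=\Delta p\,e_3^TN-Y_k\Delta a_ke_3^T.$$
With positive gains $\gamma_p,\gamma_k$ and any $\hat p(0)$ such that $\hat p_3(0)>0$, the adaptation laws are
$$\dot{\hat p}=-\gamma_p\operatorname{diag}(1,1,\hat p_3)\,\mathcal EN^Te_3,\qquad \dot{\hat a}_k=\gamma_k\operatorname{Proj}(Y_k^T\mathcal Ee_3).\tag{20}$$
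Here $\operatorname{Proj}$ is the identity or a standard locally Lipschitz projection [22]. We use only $|\operatorname{Proj}(u)|\le|u|$ and $\Delta a_k^T\operatorname{Proj}(u)\le\Delta a_k^Tu$.

Define $\hat R_d\in SO(3)$ by the Gram–Schmidt factorization $\hat\Pi N_dP=\hat R_dPU$, where $U$ is upper triangular with positive diagonal. Let $\hat\omega_d$ be the body angular velocity of $\hat R_d$ computed with $\hat p$ held constant. Put $\tilde r=Y_k\hat a_k-\hat\Pi N_de_3$ and $\tilde R=\hat R_d^TR$, and let $(\epsilon_0,\epsilon)$ now be a continuous unit quaternion of $\tilde R$. The joint reference velocity and the sliding vector are
$$\dot q_r=J^+(q,\hat a_k)\begin{bmatrix}\hat\Pi\dot N_de_3-\gamma\tilde r\\ \tilde R^T\hat\omega_d-\gamma\epsilon\end{bmatrix},\qquad s=\dot q-\dot q_r,\tag{21}$$
where $J^+$ is the pseudoinverse and $\gamma>0$. For the dynamics, we use the controller of Slotine and Li [18],
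$$\tau=-Ks+Y_d(q,\dot q,\dot q_r,\ddot q_r)\hat a_d,\qquad \dot{\hat a}_d=-\Gamma_dY_d^Ts,\tag{22}$$
with $K$ and $\Gamma_d$ symmetric positive definite. The current image enters (21) only through the estimates. By (20), $\ddot q_r$ therefore involves no measured image-space velocity.

*Theorem 3:* Suppose that, along the motion, the marker stays visible and the smallest singular value of $J(q,\hat a_k)$ is bounded away from zero. Then (20)–(22) give bounded estimates and torques, and
$$r-r_d\to0,\qquad R-R_d\to0,\qquad x_i-x_{di}\to0,\qquad \dot x_i-\dot x_{di}\to0.$$

*Proof:* By Property 2, the function $V_1=\frac12s^TMs+\frac12\Delta a_d^T\Gamma_d^{-1}\Delta a_d$ satisfies $\dot V_1=-s^TKs$. Hence $s\in\mathcal L_2\cap\mathcal L_\infty$ and $\hat a_d$ is bounded. By (20), the function
$$V_2=\frac1{\gamma_p}\Big(\tfrac12|P^T\Delta p|^2+\hat p_3-p_3\ln\hat p_3\Big)+\frac{|\Delta a_k|^2}{2\gamma_k}$$
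satisfies $\dot V_2\le-\|\mathcal E\|_F^2$. Its sublevel sets are compact in $\{\hat p_3>0\}$, so $\hat\Pi$, $\hat\Pi^{-1}$, and $\hat a_k$ are bounded. Since the joints are revolute, $N$, $Y_k$, and $J$ are bounded. Therefore $\mathcal E,\dot{\hat p},\dot{\hat a}_k\in\mathcal L_2\cap\mathcal L_\infty$.

The actual angular velocity of $\hat R_d$ differs from $\hat\omega_d$ by a bounded matrix times $\dot{\hat p}$. Hence (21) gives
$$\dot{\tilde r}=-\gamma\tilde r+\delta_1,\qquad \frac d{dt}\,2(1-\epsilon_0)=-\gamma|\epsilon|^2+\epsilon^T\delta_2,$$
where $\delta_1$ and $\delta_2$ are linear in $(s,\dot{\hat p},\dot{\hat a}_k)$ with bounded coefficients. Thus $\tilde r,\epsilon\in\mathcal L_2\cap\mathcal L_\infty$. By (21), $\dot q_r$ and $\dot q$ are bounded. It follows that $\tilde r$, $\epsilon$, and $\mathcal E$ have bounded derivatives and hence tend to zero. In particular, $R-\hat R_d\to0$.

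Let $F=\hat\Pi\Pi^{-1}$, which has a bounded inverse. From (19),
$$F(r-r_d)=\mathcal Ee_3+\tilde r,\qquad F(R_dP-RPU)=(\hat R_d-R-\mathcal E)PU.$$
Since $U$ is bounded, both right sides tend to zero. Hence $r-r_d\to0$ and $R_dP-RPU\to0$. The latter implies $U^TU\to I$. Because $U$ is triangular with positive diagonal, $U\to I$, and so $R-R_d\to0$.

Finally, differentiating (21) shows that $\ddot q_r$ is bounded. By (22) and (9), so are $\tau$ and $\ddot q$. Barbalat's lemma gives $\dot r-\dot r_d\to0$ and $\dot R-\dot R_d\to0$. The image-space conclusions follow from (2), since the desired depths are uniformly positive. ∎

*Remark 5:* The cascade argument follows [6], where the adapted kinematic parameters are products of camera and link parameters. Here the camera, kinematic, and dynamic parameters are adapted separately, and the rank hypothesis does not involve the camera or its estimate. No prior camera region, persistent excitation, or image-space observer is needed. The price is a marker of known layout and known orientation on the end-effector.

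## V. Conclusion

In this paper, we have shown that one memoryless image feedback positions a known four-point planar marker from every visible pose, and keeps it visible, for every fixed pinhole camera. With three points, no locally Lipschitz image feedback achieves even local stability for all cameras. The depth formula behind the design also gives tracking controllers for a time-varying camera and for uncertain kinematics and dynamics. The visibility guarantee is proved for positioning at the velocity level. Its extension to torque-level tracking with joint limits remains open.
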